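# Order-Optimal Invisible Fingerprints for Poisson Flows in Parallel M/M/1 Queues

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alice delays packets of $m$ Poisson flows of equal rate so that Bob, who shares a secret with her, can identify the flows after they cross parallel $M/M/1$ queues with background traffic. A warden, Willie, watches every flow she releases and must not notice. Soltani, Goeckel, Towsley and Houmansadr showed that on the order of $T/\log T$ flows can all be traced in time $T$. Assuming that the service rates lie in a fixed range and the loads are bounded away from one, we show that the largest such number is $\Theta(T^3/\log^2T)$. We give a causal scheme with bounded packet delay, and a converse that covers every scheme that only delays packets. When each flow is instead chosen independently with probability $p$, we show that the largest feasible $mp$ is $\Theta(\min\{m,\sqrt{mT^3}/\log(mT)\})$. This holds for $m\le e^{2C_1T}$, where $C_1$ is any constant below the timing rate used in the earlier work.

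## I. Introduction

Encryption leaves packet timings exposed, so timings can link the traffic entering a network to the traffic leaving it. A flow fingerprint does this actively, by writing an identifier into the timings of each flow. Existing watermarks and fingerprints quantize inter-packet delays [1] or move packets into secret intervals [2]. The stability of the buffer needed for causal quantization was recently studied in [3].

Soltani et al. [4], building on [5], asked how many flows can be fingerprinted with provable invisibility. Their scheme slows each flow to collect packets and then releases the packets according to a secret codeword. When all flows are fingerprinted, it traces on the order of $T/W(T)\sim T/\log T$ flows in time $T$, where $W$ is the Lambert function [4, Theorem 1]. The journal version [6, Theorem 1] obtains the same order. When $k$ of $m$ flows are fingerprinted, its sufficient condition [6, Eq. (26)] requires $k^2\log k=\mathcal O(mT)$. We know of no better construction and of no matching upper bound.

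We determine the correct order for equal-rate Poisson flows and parallel queues, with service rates in a fixed range and loads bounded away from one.

1. When all flows are fingerprinted, the answer is $\Theta(T^3/\log^2T)$ (Theorems 1 and 2).
2. When each flow is chosen with probability $p$, the answer is $mp=\Theta(\min\{m,\sqrt{mT^3}/\log(mT)\})$, for $m\le e^{2C_1T}$ and any $C_1$ below the rate $C$ of [4] (Theorem 3).

Several ingredients are borrowed. Rounding to a secretly shifted lattice is the dither modulation of Chen and Wornell [7]. Secret randomization that preserves the law of the cover appears in [8] and, for packet timings, in [9]. The detector in our converse is a time-integrated form of the counting test in [5, Lemma 1]. Our scheme for exponentially large networks keeps the two phases of [4], [5] and adapts the decoder of [10], [11].

Section II gives the model and the metrics. Sections III and IV treat the two scenarios. Section V discusses the results and their limits, and Section VI concludes.

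## II. System Model, Definitions, and Metrics

### A. System Model

We use the model of [4]. The $m$ input links carry independent Poisson flows of rate $\lambda$, called *main* flows. Flow $i$ passes Alice, then Willie, then queue $\pi(i)$, and leaves on output link $\pi(i)$. The permutation $\pi$ is uniformly random and unknown to Alice and Bob.

The queues are independent, work conserving and first-in first-out (FIFO). Queue $j$ has exponential service times of rate $\mu_j$, and it also serves independent Poisson interference of rate $\lambda_j'\ge0$. All queues are stationary at time $0$. Throughout, we assume that

$$\mu_-\le\mu_j\le\mu_+,\qquad \lambda+\lambda_j'\le(1-g)\mu_j \tag{1}$$

for positive constants $\lambda,\mu_-,\mu_+,g$ that do not depend on $m$ or $T$. "Large $T$" may depend on these constants. Let $\mu'>\lambda$ be a constant with $\mu_j-\lambda'_j\ge\mu'$ for all $j$, and put $C=\lambda\log(\mu'/\lambda)$. This is the rate from [12] used in [4]. Logarithms are natural.

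Alice starts at time $0$ with empty buffers. She may delay packets, but she may not insert or reorder them. She has no feedback from the network and no other channel to Bob. She and Bob share a secret that is independent of the traffic and of $\pi$.

Bob sees the departure times of the main flows in $[0,T]$. Willie sees all of Alice's release times in $[0,T]$. He knows the scheme but not the secret.

Each flow belongs to the set $\mathcal F$ of chosen flows independently with probability $p$, and $\mathcal F$ is part of the secret. We write $k=mp$. Scenario 1 is the case $p=1$, and Scenario 2 allows any $p$.

### B. Definitions

Willie tests $H_0$ (Alice is idle) against $H_1$ (Alice runs her scheme) with equal priors.

**Definition 1** (Invisibility). A scheme is *$\epsilon$-invisible* if every test has error probability at least $\frac12-\epsilon$. Equivalently, the two laws of Willie's observation are within total variation distance $2\epsilon$.

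**Definition 2** (Reliability). Bob gives each output link at most one label. Flow $i$ is *traced* if link $\pi(i)$ gets label $i$. A scheme is *$\zeta$-reliable* if each flow, given that it is chosen, is traced with probability at least $1-\zeta$.

In [4], running out of packets or of fingerprints also counts as a failure. Neither can happen in our schemes.

We write $\mathcal D$ for relative entropy and $\chi^2(P\|Q)=\mathbb E_Q[(dP/dQ)^2]-1$, so that $\mathcal D\le\chi^2$. Suppose Alice treats the flows independently, and a released flow has law $P_1$ if chosen and the Poisson law $P_0$ otherwise. As in [4], the relative entropy between Willie's two laws is at most $mp^2\chi^2(P_1\|P_0)$. By Pinsker's inequality, the scheme is $\epsilon$-invisible if

$$mp^2\chi^2(P_1\|P_0)\le8\epsilon^2. \tag{2}$$

We use two standard facts.

**Fact 1** ([13], [14]). Consider a Poisson process of rate $\lambda$, with law $P_0$.

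(a) If its points are moved independently, each by a law depending only on its position, the result is a Poisson process.

(b) If $P_1$ is Poisson with a bounded intensity $\lambda_1$ that equals $\lambda$ outside a bounded interval, then $1+\chi^2(P_1\|P_0)=\exp\int(\lambda_1-\lambda)^2/\lambda\,dt$.

(c) If $\nu$ counts the points in a predictable set $\mathcal I\subset[0,T]$, then $\mathbb E\exp(u\nu-(e^u-1)\lambda|\mathcal I|)\le1$ for all real $u$. Hence, for each $\gamma>0$, the probability that $\nu$ differs from $\lambda|\mathcal I|$ by more than $\gamma T$ is exponentially small in $T$.

**Fact 2** ([15]). In a stationary $M/M/1$ queue with arrival rate $\Lambda<\mu$, at least $n$ packets are present with probability $(\Lambda/\mu)^n$. The workload exceeds $v$ with probability at most $e^{-(\mu-\Lambda)v}$. The departures are Poisson of rate $\Lambda$ (Burke's theorem). Under FIFO, each independent Poisson input flow therefore leaves as a Poisson flow.

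## III. Scenario 1: Fingerprinting Every Flow

Alice will displace a sparse, secret set of packets onto secret lattices. The displacements are independent, so the released flow is still Poisson. Willie can see only a change of intensity, which Alice keeps small by starting and stopping gradually.

**Theorem 1.** *Consider the setting of Section II-A, including (1), with $p=1$. There is an absolute constant $c>0$ with the following property. For large $T$, every $\epsilon\in(0,\frac12)$, and every $m$ with*

$$m\log^2(m\lambda T)\le c\,\epsilon^2g^6\lambda\,(\mu_-^2/\mu_+)^2\,T^3, \tag{3}$$

*there is a causal $\epsilon$-invisible scheme that traces all $m$ flows simultaneously with probability at least $1-1/(\lambda T)$. It delays no packet by more than $g/(8\mu_+)$.*

**Proof. Construction:** Let $\mathcal N=\{n:\lambda T/4<n\le\lambda T/2\}$ and $N=|\mathcal N|$. Set

$$L=\frac g{8\mu_+},\qquad b=\frac{g^2\mu_-}{408\mu_+},\qquad s=\frac{24}{b^2}\log(m\lambda T),\qquad\delta=\frac sN.$$

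Until the last step we assume only that $m\le e^{c_0T}$. The constant $c_0>0$ is small enough that $\delta\le1$ for large $T$, and that $c_0\le c_1/2$ with $c_1$ from Fact 3 below.

Let $h(t)=\max\{0,\min\{1,5t/T,4-5t/T\}\}$. This trapezoid equals $1$ on $[T/5,3T/5]$ and vanishes outside $[0,4T/5]$.

Each flow has its own key $(U_n,\theta_n)_{n\ge1}$. All entries are independent, with $U_n$ uniform on $[0,1]$ and $\theta_n$ uniform on $[0,L)$. When the $n$th packet after time $0$ arrives, at time $a_n$, Alice schedules a release at time $a_n+X_n$, where

$$X_n=\mathbf 1\{U_n\le\delta h(a_n)\}\cdot\big((\theta_n-a_n)\bmod L\big).$$

At each scheduled time she releases her oldest packet. One is always available, since every release is scheduled by an arrival that has already occurred. Packet $n$ leaves at the $n$th smallest scheduled time $d_n$, so $a_n\le d_n<a_n+L$.

Put $\phi(u)=\exp(2\pi\sqrt{-1}\,u/L)$ and $\xi_n=\mathbf 1\{U_n\le\delta\}$. Let $y_1<y_2<\cdots$ be the departures that Bob sees on one link. For each key, and each offset $o\in\{0,\dots,N\}$ for which he has seen enough packets, he computes

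$$\Sigma(o)=\sum_{n\in\mathcal N}\xi_n\,\phi(y_{o+n}-\theta_n).$$

A key *passes* if $|\Sigma(o)|\ge bs$ for some $o$. If exactly one key passes, Bob labels the link with the corresponding flow.

**Analysis:** (*Invisibility*) Given the arrivals, the $X_n$ are independent. Each is uniform on $[0,L)$ with probability $\delta h(a_n)$ and zero otherwise. By Fact 1(a), the released flow is Poisson, with intensity

$$\lambda_1(t)=\lambda+\frac{\lambda\delta}L\int_0^L\big(h(t-x)-h(t)\big)\,dx.$$

Thus $|\lambda_1-\lambda|\le5\lambda\delta L/(2T)$, and $\lambda_1=\lambda$ outside $[0,T]$. The integral in Fact 1(b) is at most $25\lambda\delta^2L^2/(4T)$, which is at most $1$ for large $T$. Using $e^x-1\le2x$ on $[0,1]$ and $N\ge\lambda T/5$, we get

$$\chi^2(P_1\|P_0)\le\frac{313\,s^2L^2}{\lambda T^3}. \tag{4}$$

(*Reliability: wrong keys*) The key of any other flow is independent of the observed departures. Given those departures, the terms of $\Sigma(o)$ are independent and have mean zero. Each has modulus at most $1$ and is nonzero with probability $\delta$.

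Let $Z$ be one of $\pm\operatorname{Re}\Sigma(o)$ and $\pm\operatorname{Im}\Sigma(o)$. Since $e^x\le1+x+x^2$ for $|x|\le1$, we have $\mathbb Ee^{uZ}\le e^{u^2s}$ for $u\in[0,1]$. If $|\Sigma(o)|\ge bs$, one of the four choices of $Z$ is at least $bs/\sqrt2$. Taking $u=b/(2\sqrt2)$ gives

$$\mathbb P(|\Sigma(o)|\ge bs)\le4e^{-b^2s/8}. \tag{5}$$

(*Reliability: typical traffic*) Fix a flow and its queue, of service rate $\mu$. By the *traffic* we mean the original arrival times and the service times of all main and interfering packets. The traffic is independent of the key.

Let $V(t)$ be the workload of the queue, and let $V^0(t)$ be the workload with the same traffic and Alice idle. Both are taken right-continuous. We have

$$V(t)=\sup_{u\le t}\big(\text{work entering in }[u,t]-(t-u)\big),$$

and likewise for $V^0$. Work that enters in $[u,t]$ originally arrived in $[u-L,t]$. Hence

$$V(t)\le V^0(t)+L. \tag{6}$$

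Call packet $n$ *crowded* if another packet, main or interfering, originally arrives within distance $L$ of $a_n$. Call it *clean* if it is not crowded and $V^0=0$ on $[a_n-L,a_n)$.

For a clean packet, the work entering in $[u,a_n)$ originally arrived in $[u-L,a_n-L]$. Since $V^0(a_n-L)=0$, this work is at most $a_n-u$. So, whatever the key,

$$V(a_n-)=0\quad\text{for every clean }n. \tag{7}$$

Let $o^*$ be the number of main packets in the queue at time $0$.

**Fact 3.** There is $c_1>0$, depending only on the constants in (1), such that for large $T$ the traffic has the following properties with probability at least $1-e^{-c_1T}$.

(i) $a_n\in[T/5,3T/5]$ for all $n\in\mathcal N$.

(ii) $o^*\le N$ and $V^0(3T/5+L)\le T/5$.

(iii) In $\mathcal N$, the clean packets outnumber the crowded ones by at least $gN/3$.

*Proof.* Chernoff's bound gives (i), and Fact 2 gives (ii). For (iii), write $\lesssim$ for an inequality that, for each $\gamma>0$, holds up to an additive $\gamma T$ outside an event of exponentially small probability. All bounds below are uniform under (1).

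Let $J=[T/4,T/2]$. Let $\mathcal I$ be the set of $t\in J$ such that $V^0=0$ on $[t-L,t)$. Let $\mathcal I'$ be the set of $t\in J$ with an arrival in $[t-L,t)$. Both sets are predictable.

The number of arrivals in $[T/4-L,T/2]$ is $\lesssim\mu_+|J|$. Hence $|\mathcal I'|\lesssim\mu_+L|J|=g|J|/8$.

With Alice idle, the busy time in $J$ is at most $V^0(T/4)$ plus the work arriving in $J$, which is $\lesssim(1-g)|J|$. The number of busy periods meeting $[T/4-L,T/2]$ is $\lesssim\mu_+|J|$, and each excludes at most a further length $L$ from $\mathcal I$. Hence $|\mathcal I|\gtrsim7g|J|/8$.

By Fact 1(c), the number of main arrivals in $\mathcal I$ is $\gtrsim7gN/8$. The number in $J$ with another arrival at most $L$ earlier is $\lesssim gN/8$. Time reversal of the arrival processes gives the same bound for those with another arrival at most $L$ later.

So $J$ contains $\gtrsim6gN/8$ clean packets and $\lesssim2gN/8$ crowded ones. Finally, the indices of the main arrivals in $J$ differ from $\mathcal N$ in $\lesssim0$ elements, by Chernoff's bound. The surplus in $\mathcal N$ is therefore $\gtrsim gN/2$, which gives (iii). $\square$

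Call traffic with these properties *typical*.

(*Reliability: the right key*) Packet $n$ starts service at a time $B_n$ and departs at $Y_n=B_n+S_n$, where $S_n$ is its service time. For typical traffic and $n\in\mathcal N$, (6) at $t=3T/5+L$ gives $Y_n\le t+V(t)\le T$. So Bob tries the offset $o^*$, for which $y_{o^*+n}=Y_n$.

Write $\mathbb E\phi(S_n)=\beta z$ with $|z|=1$ and

$$\beta=\frac{\mu}{\sqrt{\mu^2+(2\pi/L)^2}}\ge\frac{g\mu_-}{51\mu_+}=\frac{8b}g.$$

Then $|\Sigma(o^*)|\ge\operatorname{Re}(\bar z\,\Sigma(o^*))=\beta R+M$, where

$$R=\sum_{n\in\mathcal N}\xi_n\operatorname{Re}\phi(B_n-\theta_n),\qquad M=\sum_{n\in\mathcal N}\xi_n\operatorname{Re}\big[\phi(B_n-\theta_n)(\bar z\phi(S_n)-\beta)\big].$$

To bound $M$, condition on everything except $S_1,S_2,\dots$, without assuming typicality. Then $B_n$ is determined by $S_1,\dots,S_{n-1}$. So the terms of $M$ are martingale differences, and the $n$th has a conditional range of length at most $2\xi_n$. The Azuma–Hoeffding and Chernoff bounds give

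$$\mathbb P(M<-bs)\le e^{-b^2s/4}+\mathbb P\Big(\sum_{n\in\mathcal N}\xi_n>2s\Big)\le e^{-b^2s/4}+e^{-s/3}. \tag{8}$$

To bound $R$, fix typical traffic and reveal the pairs $(U_n,\theta_n)$ in order. Let $R_n=-\xi_n$ if $n$ is crowded, and let $R_n$ be the $n$th term of $R$ otherwise. Then $R\ge\sum_{n\in\mathcal N}R_n$.

Suppose $n$ is not crowded. All earlier main packets enter the queue before $a_n$, and no other packet enters in $[a_n,a_n+L]$. Hence

$$d_n=a_n+X_n,\qquad B_n=a_n+\max\{v,X_n\},$$

where $v=V(a_n-)$ is determined by the earlier key pairs. Given $\xi_n=1$, the variable $X_n$ is uniform and $\theta_n\equiv a_n+X_n\pmod L$. The conditional mean of $R_n$ is therefore $\delta f(v)$, where

$$f(v)=\frac1L\int_0^L\cos\frac{2\pi(v-x)^+}L\,dx=\frac1L\int_{\min\{v,L\}}^L\Big(1-\cos\frac{2\pi u}L\Big)du.$$

In particular, $f\ge0$ and $f(0)=1$.

By (7), the conditional mean of $R_n$ is $\delta$ for clean $n$. It is $-\delta$ for crowded $n$, and nonnegative for all other $n$. By (iii), these means sum to at least $gs/3$.

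Each $R_n$ is determined by the first $n$ key pairs, and $|R_n|\le\xi_n$. Applying $e^x\le1+x+x^2$ term by term gives $\mathbb Ee^{-uR}\le\exp(-ugs/3+u^2s)$ for $u\in[0,1]$. With $u=g/24$,

$$\mathbb P(R<gs/4\mid\text{typical traffic})\le e^{-g^2s/576}. \tag{9}$$

Outside the events in (8) and (9), $\beta R+M\ge2bs-bs=bs$. So the right key fails with probability at most $e^{-c_1T}+3e^{-b^2s/8}$.

We have $e^{-b^2s/8}=(m\lambda T)^{-3}$. By (5) and a union bound over links, keys and offsets, the probability that some flow is not traced is at most

$$me^{-c_1T}+\frac{3m+4m^2(N+1)}{(m\lambda T)^3}\le\frac1{\lambda T} \tag{10}$$

for large $T$.

(*Number of flows*) We have $sL=3\cdot408^2g^{-3}\mu_+\mu_-^{-2}\log(m\lambda T)$. With $c=8/(313\cdot9\cdot408^4)$, conditions (3) and (4) give (2). Condition (3) also gives $m\le e^{c_0T}$ for large $T$. $\blacksquare$

We now show that no scheme has a better order. The proof is the same for every $p$, so we state the result in general.

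**Theorem 2.** *Consider the setting of Section II-A, including (1). Let $\epsilon,\zeta>0$ and $\eta=1-2\epsilon-\zeta>0$. There is $k_0=k_0(\eta)$ such that every $\epsilon$-invisible, $\zeta$-reliable scheme with $k=mp\ge k_0$ satisfies*

$$k\log k\le222\,\eta^{-5/2}\,\epsilon\,\mu_+\sqrt{\lambda mT^3}. \tag{11}$$

*This holds even if Alice knows all arrivals of the main flows in advance and encodes the flows jointly, and Bob decodes them jointly.*

**Proof.** We show that invisibility limits the total delay, and that the total delay limits Bob's information. Replacing each release time by its minimum with $T$ changes nothing that Bob sees. We do so for all packets arriving in $(0,T]$, and let $\Delta$ be the sum of their delays over all flows.

(*Invisibility*) Willie can compute the sum of $T-d$ over all release times $d\in(0,T]$. Let $\Psi$ be the same sum over the arrival times. His statistic equals $\Psi$ under $H_0$ and $\Psi-\Delta$ under $H_1$.

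The variance of $\Psi$ is $\sigma^2=m\lambda T^3/3$. Put $Z=(\Psi-\mathbb E\Psi)/\sigma$. Invisibility gives, for every $t$,

$$\mathbb P(Z-\Delta/\sigma\le t<Z)=\mathbb P(Z-\Delta/\sigma\le t)-\mathbb P(Z\le t)\le2\epsilon.$$

Integrating over $t\in[-r-x,r]$ yields

$$x\,\mathbb P(|Z|\le r,\ \Delta>x\sigma)\le2\epsilon(2r+x).$$

Take $r=2\eta^{-1/2}$ and $x=32\epsilon\eta^{-3/2}$. By Chebyshev's inequality,

$$\mathbb P(\Delta>x\sigma)\le r^{-2}+2\epsilon+4\epsilon r/x=2\epsilon+\eta/2. \tag{12}$$

(*Information per unit of delay*) We need the following property of a shared queue.

**Fact 4.** Fix a queue with parameters $\mu,\lambda'$ and with workload $Y_0$ at time $0$. Fix finite nondecreasing sequences $(a_n)$ and $(d_n)$ with $0\le a_n\le d_n$. Let $P_a$ and $P_d$ be the laws of the departure times $(Y_n)$ of main packets entering at these times. Then

$$\mathcal D(P_d\|P_a)\le(\mu+2\lambda')\sum_n(d_n-a_n).$$

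*Proof.* Put $a_0=d_0=0$. Just after packet $n-1$ enters, the work in the queue is exactly the work that ends at time $Y_{n-1}$. Later interference is independent of the past. So $(Y_n)$ is a Markov chain under both laws, and it suffices to compare the transitions from a state $Y_{n-1}=y\ge d_{n-1}$.

Let $w$ denote the interfering arrivals after $a_{n-1}$, together with their service times. Consider a queue that holds work $y-a_{n-1}$ at time $a_{n-1}$ and is then fed only by $w$. Let $B(t,w)$ be $t$ plus its workload at time $t$. For $t\le t'$,

$$0\le B(t',w)-B(t,w)\le t'-t+\big(\text{work of }w\text{ in }(t,t']\big). \tag{13}$$

Under $P_a$, the next departure is $B(a_n,w)+S_n$. Under $P_d$, it is distributed as $B(d_n,w)+S_n$ with $w$ conditioned to have no arrival in $(a_{n-1},d_{n-1}]$. Indeed, the workload at time $d_{n-1}$ is then $y-d_{n-1}$, as required.

The conditioning has relative entropy $\lambda'(d_{n-1}-a_{n-1})$. An exponential law of rate $\mu$, shifted to the right by $u\ge0$, has relative entropy $\mu u$ from the unshifted law. By (13), the mean shift is at most $(1+\lambda'/\mu)(d_n-a_n)$.

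Apply the chain rule to $(w,Y_n)$ and then discard $w$. The relative entropy between the two transitions is at most

$$\lambda'(d_{n-1}-a_{n-1})+(\mu+\lambda')(d_n-a_n).$$

Summing over $n$ proves the claim. $\square$

(*Reliability*) Modify the scheme so that Alice delays nothing whenever $\Delta$ would exceed $x\sigma$. This is allowed because causality is not required. Let $G$ be the number of chosen flows that are traced.

Let $P$ be the joint law, under the modified scheme, of:

- the secret, any private randomness, and $\pi$;
- the input flows and the histories of the queues up to time $0$, including the service times of waiting packets;
- the departure times of the main packets arriving in $(0,T]$.

Let $Q$ be the corresponding law when Alice is idle. Since $|\mathcal F|$ has mean $k$ and variance at most $k$, (12) gives

$$\mathbb E_PG\ge(1-\zeta)k-\mathbb E\big[|\mathcal F|\,\mathbf 1\{\Delta>x\sigma\}\big]\ge\eta k/2-\sqrt k, \tag{14}$$

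where $\Delta$ refers to the original scheme.

The first two items have the same law under $P$ and $Q$. Given them, the release times are fixed and the queues are independent. Fact 4 therefore gives

$$\mathcal D(P\|Q)\le3\mu_+x\sigma. \tag{15}$$

(*Number of flows*) Under $Q$, the outputs are independent of the secret and of $\pi$, because the input flows are identically distributed. Condition on everything Bob knows and on the set $\pi(\mathcal F)$. His labels are then fixed, and $\pi$ is a uniform bijection from $\mathcal F$ to $\pi(\mathcal F)$.

Any $\ell$ given links are all labelled correctly with probability at most $(|\mathcal F|-\ell)!/|\mathcal F|!$. Hence $\mathbb E_Q\binom G\ell\le1/\ell!$, and

$$\mathbb E_Q(1+k)^G=\sum_{\ell\ge0}k^\ell\,\mathbb E_Q\binom G\ell\le e^k.$$

Apply the inequality $\mathbb E_PF\le\mathcal D(P\|Q)+\log\mathbb E_Qe^F$ to $F=G\log(1+k)$. With (14) and (15), it gives

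$$(\eta k/2-\sqrt k)\log(1+k)-k\le3\mu_+x\sigma.$$

For $k\ge k_0(\eta)$, the left side is at least $\frac\eta4k\log k$. Substituting $x$ and $\sigma$ gives (11), since $128\sqrt3<222$. $\blacksquare$

With $k=m$, (11) becomes $m\log^2m\le222^2\eta^{-5}\epsilon^2\lambda\mu_+^2T^3$. Combining this with Theorem 1 gives the main result.

**Corollary 1.** *Assume (1), and fix $\epsilon,\zeta>0$ with $2\epsilon+\zeta<1$. In Scenario 1, the largest $m$ that admits an $\epsilon$-invisible, $\zeta$-reliable scheme is $\Theta(T^3/\log^2T)$. If $\mu_-=\mu_+=\mu$ and $2\epsilon+\zeta\le\frac12$, then for large $T$ it equals*

$$\frac{\epsilon^2\lambda\mu^2T^3}{\log^2T}$$

*up to factors that depend only on $g$.*

## IV. Scenario 2: Fingerprinting Each Flow with Probability $p$

The scheme of Section III applies while $m\le e^{c_0T}$. Larger networks need a higher information rate. For these, Alice will act as an $M/M/1$ queue whose service times are the key.

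**Theorem 3.** *Consider the setting of Section II-A, including (1). Fix $C_1\in(0,C)$ and $\epsilon,\zeta>0$ with $2\epsilon+\zeta<1$. As $T\to\infty$, uniformly over $1\le m\le e^{2C_1T}$, the supremum of $k=mp$ over $\epsilon$-invisible, $\zeta$-reliable schemes is*

$$\Theta\Big(\min\Big\{m,\frac{\sqrt{mT^3}}{\log(mT)}\Big\}\Big).$$

*This order is attained by causal schemes.*

**Proof.** Clearly $k\le m$. The other upper bound is immediate if $k\le(mT)^{1/4}$, and it follows from (11) otherwise.

If $m\le e^{c_0T}$, Alice applies the scheme of Theorem 1 to the chosen flows. It is reliable by (10). By (2) and (4), it is invisible when $k$ is at most a small constant times $\sqrt{mT^3}/\log(mT)$.

It remains to achieve $k$ of order $\sqrt{mT}$ when $e^{c_0T}<m\le e^{2C_1T}$.

**Construction:** Let $q>0$ and $\gamma\in(0,\frac14)$ be small constants, chosen at the end. In this proof, put

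$$T_1=\gamma T,\qquad N=\lfloor(1-2\gamma)\lambda T\rfloor,\qquad\kappa=\frac\gamma{1-\gamma},\qquad x=\frac1{\mu'}+2q.$$

The key of a chosen flow is a sequence $\tau_1,\tau_2,\dots$ of independent exponential variables of mean $(1-\gamma)/\lambda$. Alice also privately draws $H$ from the exponential law of rate $\kappa$, conditioned on $H\le H_{\max}=\gamma\lambda T_1/2$.

At each arrival in $(0,T_1]$, she releases her oldest packet with probability $1-H/(\lambda T_1)$, and otherwise releases nothing. After $T_1$, she acts as a FIFO server with service times $\tau_1,\tau_2,\dots$. Her $n$th release after $T_1$ occurs at

$$d_n=T_1+\tau_1+\dots+\tau_n+I_n,$$

where $I_n$ is her accumulated idle time.

Bob tries the key of each chosen flow, each offset $1\le o\le\lambda T$, and each nondecreasing sequence $\hat I_1,\dots,\hat I_N$ in $q\mathbb Z\cap[0,\gamma T]$. From the departures $y_1<y_2<\cdots$ on a link, he forms

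$$\hat d_n=T_1+\tau_1+\dots+\tau_n+\hat I_n,\qquad u_n=y_{o+n}-\max\{y_{o+n-1},\hat d_n\}.$$

The key passes if, for some $o$ and $\hat I$,

$$u_n\ge0\ \ (n\le N),\qquad\sum_{n\le N}u_n\le Nx,\qquad y_{o+N}-y_o\ge(1-\gamma)N/\lambda. \tag{16}$$

He labels the link when exactly one key passes.

**Analysis:** (*Invisibility*) Given $H$, the releases in $(0,T_1]$ are Poisson of rate $\lambda-H/T_1$. The buffer content at $T_1$ is an independent Poisson variable of mean $H$.

Define a reference law by making two changes: $H$ is not conditioned, and the releases in $(0,T_1]$ are Poisson of rate $\lambda$, independent of $H$. The buffer content given $H$, the key, the later arrivals and the network are generated as before.

Under the reference law, the buffer holds $n$ packets at $T_1$ with probability $\gamma(1-\gamma)^n$, independently of the earlier releases. This is the stationary law of Alice's queue, whose load is $1-\gamma$. By Burke's theorem, the whole released flow is then Poisson of rate $\lambda$.

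By Fact 1(b), the $\chi^2$ divergence of the true law from the reference law satisfies

$$1+\chi^2=(1-e^{-\kappa H_{\max}})^{-2}\int_0^{H_{\max}}\kappa e^{-\kappa v}e^{v^2/(\lambda T_1)}\,dv.$$

On this range $v^2/(\lambda T_1)\le\kappa v/2$, so $e^{v^2/(\lambda T_1)}\le1+v^2e^{\kappa v/2}/(\lambda T_1)$. Hence $\chi^2=\mathcal O(1/T)$. By data processing and (2), the scheme is invisible for $k=c_2\sqrt{mT}$ with a small constant $c_2>0$.

(*Reliability*) For one flow, the true and reference laws are within total variation distance $\mathcal O(T^{-1/2})$. So we may work under the reference law. There the network queue is stationary, and its main output is Poisson of rate $\lambda$.

For the right key, take the offset $o$ that matches $y_{o+n}$ with the release $d_n$. By the law of large numbers and Fact 2, the following limits hold in probability:

$$\frac oT\to\gamma\lambda,\qquad\frac{y_o}T\to\gamma,\qquad\frac{y_{o+N}}T\to1-\gamma,\qquad\frac{I_N}T\to\gamma(1-2\gamma).$$

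So, with probability tending to one, Bob sees these packets, tries this offset with $\hat I_n=q\lfloor I_n/q\rfloor$, and finds the last condition in (16) satisfied. The first condition holds because $\hat d_n\le d_n$.

For the middle condition, consider the intervals $(\max\{y_{o+n-1},d_n\},y_{o+n})$. They are disjoint, they lie in $[T_1,y_{o+N}]$, and a main packet is in the queue throughout each of them.

Thinning the geometric queue length in Fact 2 shows that a main packet is present with stationary probability $\lambda/(\mu_j-\lambda'_j)\le\lambda/\mu'$. The fraction of time that one is present converges to this probability, by the renewal-reward theorem applied to busy cycles. The convergence in probability is uniform under (1), since the cycles have bounded second moments and means bounded away from zero.

The intervals therefore have total length at most $N(1/\mu'+q)$ with probability tending to one. Replacing $d_n$ by $\hat d_n$ adds at most $q$ to each length. So the right key passes with probability tending to one.

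For a wrong key, fix the key, $o$, $\hat I$ and $y_o$. On the set (16), the density of $(y_{o+1},\dots,y_{o+N})$ is

$$\lambda^Ne^{-\lambda(y_{o+N}-y_o)}\le\lambda^Ne^{-(1-\gamma)N}.$$

The map from these variables to $(u_1,\dots,u_N)$ is a triangular bijection that preserves volume. So the set has volume at most $(Nx)^N/N!\le(ex)^N$, and probability at most $(\lambda xe^\gamma)^N$.

(*Number of flows*) The number of sequences $\hat I$ is $\binom{N+\lfloor\gamma T/q\rfloor}N\le e^{\psi T}$, where $\psi\to0$ as $\gamma\to0$ with $q$ fixed. The expected number of wrong keys is at most $k\le c_2\sqrt T\,e^{C_1T}$. Hence some wrong key passes with probability at most

$$c_2\lambda T^{3/2}e^{(C_1+\psi)T}(\lambda xe^\gamma)^N.$$

The exponential growth rate of this bound is

$$C_1+\psi+(1-2\gamma)\lambda\big(\gamma+\log(\lambda/\mu'+2\lambda q)\big).$$

Choosing first $q$ and then $\gamma$ small brings it arbitrarily close to $C_1-C<0$. Each chosen flow is then traced with probability tending to one. $\blacksquare$

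## V. Discussion

### A. Source of the gain

The scheme of [4] needs a backlog in every chosen flow at the same moment. Only about $\sqrt{mT}$ packets in total can be withheld invisibly, so such a scheme cannot serve many more than $T$ flows in Scenario 1.

The quantity that limits all schemes is the total delay. Invisibility allows a total delay of order $\sqrt{mT^3}$, and one identifier costs a delay of order $\log m$. Equating $m\log m$ with $\sqrt{mT^3}$ gives Corollary 1. The scheme of Theorem 1 fits this budget by displacing only $\mathcal O(\log T)$ packets per flow on average, so that almost all buffers are empty at any given time.

### B. Extension to distinct rates

Suppose the rates $\lambda_i$ are known and lie in a fixed interval $[\lambda_-,\lambda_+]$ with $\lambda_->0$, and that (1) holds with $\lambda_+$. Define $s$ with $\lambda_+$, and define $\mathcal N$ and $\delta$ for each flow with its own rate.

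The bound (5) holds for any observed sequence, the analysis of the right key is unchanged, and (4) holds with $\lambda_-$. So on the order of $T^3/\log^2T$ flows can still be traced. We do not claim a converse here, since the rates themselves carry information about $\pi$.

### C. Limits of the results

The results are asymptotic, and the constants are far apart: our proof gives $c\approx10^{-13}$ in (3). The exact leading constant and its dependence on $g$ remain open. Bob's decoders rely on counting packets, so packet loss is not covered. Neither are queues in tandem.

Theorem 2 of [4] concerns the boundary case $m=e^{2CT-\mathcal O(\sqrt T)}$. Our converse applies there, but that case lies outside Theorem 3, and we do not improve its lower bound.

## VI. Conclusion

We studied invisible fingerprinting of equal-rate Poisson flows through parallel $M/M/1$ queues, with service rates in a fixed range and loads bounded away from one. When every flow is fingerprinted, the largest number that can be traced in time $T$ is $\Theta(T^3/\log^2T)$, compared with the previously known $T/\log T$. When flows are chosen at random and $m\le e^{2C_1T}$ with $C_1<C$, the largest expected number is $\Theta(\min\{m,\sqrt{mT^3}/\log(mT)\})$.
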